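# Controlled Interacting Branching Diffusions: A Direct Proof of Weak Existence under Filippov's Condition, and the Failure of Strong Existence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ocello (arXiv:2304.07064) states that, under Lipschitz, growth, coercivity and Filippov assumptions, a control problem for interacting branching diffusions has an optimal strong control, and that its strong and relaxed values agree. We show that both statements are false as they stand, and give direct proofs of corrected ones. For continuous coefficients satisfying the same assumptions, an optimal *weak* control exists. The strong and relaxed values agree, with or without Filippov's condition, under one further assumption: either the branching rate times the second offspring moment is continuous, or the upper bound on the terminal cost has order less than two in the population size. Even then an optimal strong control need not exist.

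**MSC Classification:** 93E20, 60J60, 60J80, 60H10.

**Keywords:** Stochastic control, relaxed control, branching diffusions, forward equation, Tanaka's equation.

## 1 Introduction

Consider particles that diffuse, branch and interact through their empirical measure, while a controller chooses an action for each of them. A *strong* control is a nonanticipating function of prescribed noises. A *weak* control solves a controlled martingale problem, and a *relaxed* control may also mix actions. The main results of Ocello (2023) assert that, under assumptions H1–H3 below, the three classes have the same value (Theorem 4.1 there) and that a strong control attains it (Theorem 4.5 there).

These results cannot be proved at their stated strength. Their proof applies the Yamada–Watanabe principle, which requires pathwise uniqueness for the equation closed by the chosen feedback. The uniqueness available, Corollary 2.5 there, concerns a control process fixed in advance. We prove the following instead, always for continuous coefficients.

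- Under H1–H2 an optimal relaxed control exists, and under H1–H3 an optimal weak control exists (Theorem 4.4).
- Under H1–H2 and the further assumption H4 described in the abstract, the strong and relaxed values agree (Theorem 4.3).
- H1–H4 do not imply that an optimal strong control exists (Proposition 5.2), and H1–H3 do not imply that the values agree (Proposition 5.3).

Existence through compactness and measurable selection is due to El Karoui et al. (1987) and Haussmann and Lepeltier (1990), and we keep that scheme. Claisse et al. (2023) and Cao et al. (2026) use compactness for labelled branching diffusions. The latter obtain tightness, as we do, from a Lyapunov function and Aldous's criterion. Our existence proof is shorter than Ocello's because it records the control in one deterministic finite measure, whose limit is disintegrated once. It needs no martingale measures, stable topology, control rules or Hamilton–Jacobi–Bellman theory.

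For diffusions, equality of values is usually proved by representing a relaxed control as the solution of a stochastic equation and approximating it; see El Karoui and Tan (2013). Here a relaxed control carries no labels, so one would first have to recover individual trajectories through collisions. We avoid this by using only one-time marginals, as in the occupation measure theory of Bhatt and Borkar (1996) and Kurtz and Stockbridge (2001). We blur the marginals by a Gaussian and, on a time grid, resample positions and actions given the blurred positions. Smoothing a forward equation is an idea of Gyöngy (1986), also used by Figalli (2008) and, for approximating controls, by Djete (2020). Resampling on a grid appears in Brunick and Shreve (2013). No theorem from these works is invoked.

It is known that equations without strong solutions can obstruct strong optimality. Wang and Zhang (2017, Example 5.5) give an instance, and Cox and Robinson (2023) study a related problem. Our examples fit Tanaka's classical equation into H1–H3.

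Section 2 describes the model and Section 3 its relaxation. Section 4 proves the positive results, and Section 5 contains the counterexamples.

## 2 Setting

### 2.1 Notation

**Configurations.** Let $\mathcal N$ be the space of finite sums of Dirac masses on $\mathbb R^d$, with the weak topology. It is the disjoint union of the spaces $(\mathbb R^d)^n$ modulo permutations. It is metrized by the Wasserstein distance $\mathbf d$ in which missing mass is placed at a cemetery, at distance $1+|x|$ from $x$. We use the bounds
$$\mathbf d\Big(\sum_{i\le n}\delta_{x_i},\sum_{i\le n}\delta_{y_i}\Big)\le\sum_{i\le n}|x_i-y_i|,\qquad \mathbf d(\lambda,\lambda')\le\langle1+|\cdot|,\lambda+\lambda'\rangle .\tag{1}$$
Put $N(\lambda)=\langle1,\lambda\rangle$ and $V_r(\lambda)=\langle(1+|\cdot|^2)^{r/2},\lambda\rangle$ for $r=1,2$. The sublevel sets of $V_1$ are compact.

**Labels and actions.** Labels are finite words of integers, and the children of $i$ are $i0,i1,\dots$. A labelled configuration is a finite sum $\check\lambda=\sum_i\delta_{(i,x_i)}$ over distinct labels, none an ancestor of another. The map $\pi$ keeps only positions. The action set $A$ is a nonempty closed subset of a Euclidean space, and we fix $a_0\in A$.

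Constants $C$ depend only on the model, the horizon $T$ and the initial configuration. Subscripts indicate further dependence.

### 2.2 Controlled branching diffusions

The drift $b$, volatility $\sigma$, branching rate $\gamma\ge0$ and offspring law $(p_k)_{k\ge0}$ are functions of $(x,\lambda,a)\in\mathbb R^d\times\mathcal N\times A$.

**H1.** The functions $b,\sigma,\gamma,p_k$ are continuous. The functions $b,\sigma$ are Lipschitz in $(x,\lambda)$, uniformly in $a$, and
$$|b|\le C(1+|x|+|a|),\qquad |\sigma|+\gamma+\sum_kk^2p_k\le C .$$

Ocello (2023) does not list continuity in H1, but uses it in the proofs of Propositions 3.7 and 4.4 there.

Take independent $d'$-dimensional Brownian motions $W^i$ and Poisson measures $Q^i$ of intensity $ds\,dz$ on $[0,T]\times\mathbb R_+$, one of each per label. Let $\mathbb G$ be their filtration.

**Definition 2.1.** A *strong control* is a $\mathbb G$-predictable family $\beta=(\beta^i)$ of $A$-valued processes with $\mathbb E\int_t^T\sup_i|\beta^i_s|^2ds<\infty$. A *randomized* strong control may also depend on a random variable independent of all the noises.

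The population starts from $\check\lambda$ at time $t$. With $X_s=\sum_i\delta_{Y^i_s}$, summed over living particles, each of them follows
$$dY^i_s=b(Y^i_s,X_s,\beta^i_s)\,ds+\sigma(Y^i_s,X_s,\beta^i_s)\,dW^i_s .$$
Particle $i$ is replaced by $k$ children at its position when $Q^i$ has an atom $(s,z)$ with $z\in I_k(Y^i_{s-},X_{s-},\beta^i_s)$, where
$$I_k=\Big[\gamma\sum_{l<k}p_l,\ \gamma\sum_{l\le k}p_l\Big).$$
For a given $\beta$ this determines the population. Between branchings it solves a Lipschitz equation, and the bounds on the rate and mean offspring number prevent explosion (compare Claisse, 2018).

**Control problem.** The costs $\psi$ and $\Psi$ satisfy the following assumption.

**H2.** They are continuous and, for some $c>0$,
$$c|a|^2-C(1+|x|)\le\psi(x,\lambda,a)\le C(1+|x|^2+|a|^2),$$
$$-C(1+V_1)\le\Psi\le C(1+V_2+N^2).$$

The strong value $v(t,\check\lambda)$ is the infimum over strong controls of
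$$J(\beta)=\mathbb E\Big[\int_t^T\sum_i\psi(Y^i_s,X_s,\beta^i_s)\,ds+\Psi(X_T)\Big].$$

## 3 Relaxed formulation

### 3.1 Martingale model

Let $L\varphi=b\cdot\nabla\varphi+\frac12\operatorname{Tr}(\sigma\sigma^\top\nabla^2\varphi)$. For $u(\lambda)=F(\langle\varphi,\lambda\rangle)$, set
$$\mathcal Lu(x,\lambda,a)=F'L\varphi+\tfrac12F''|\sigma^\top\nabla\varphi|^2+\gamma\sum_kp_k\big(u(\lambda+(k-1)\delta_x)-u(\lambda)\big),$$
where $F'$ and $F''$ are evaluated at $\langle\varphi,\lambda\rangle$. Call $u$ a *test function* if $F$ and $\varphi$ are $C_b^2$. In that case $\mathcal Lu$ is continuous and
$$|\mathcal Lu|\le C_u(1+|x|+|a|).\tag{2}$$
The *Laplace functionals* $e^{-\langle\varphi,\cdot\rangle}$, with $0\le\varphi\in C_b^2$, are test functions. They separate points and determine finite signed measures on $\mathcal N$.

Given a process $X$ and a probability kernel $\alpha_s(x,da)$, write
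$$[g]_s=\iint g(x,X_s,a)\,\alpha_s(x,da)X_s(dx),\qquad \mathcal E_r=\mathbb E\int_t^T[\,|a|^r]_s\,ds .$$

**Definition 3.1.** A *relaxed control* from $(t,\lambda)$ consists of a filtered probability space, an adapted càdlàg $\mathcal N$-valued process $X$ with $X_t=\lambda$, and a predictable kernel $\alpha$ with $\mathcal E_1<\infty$, such that
$$u(X_s)-\int_t^s[\mathcal Lu]_r\,dr\tag{3}$$
is a martingale for every test function $u$. It is *natural* if $X$ is the canonical process with its own filtration. It is *weak* if moreover $\alpha_s(x,\cdot)=\delta_{\mathfrak a_s(x)}$ for a predictable $\mathfrak a$.

The cost is $J=\mathbb E\int_t^T[\psi]_s\,ds+\mathbb E\Psi(X_T)$. Its infima over relaxed and weak controls are $v^{\mathfrak r}(t,\lambda)$ and $v^{\mathfrak w}(t,\lambda)$. The initial time plays no role below, so the proofs are written for $t=0$.

### 3.2 Moment bounds

**Lemma 3.2.** *Under H1, every relaxed control satisfies, for $r=1,2$ and $R>0$,*
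$$\sup_s\mathbb EN(X_s)^2\le C,\qquad\sup_s\mathbb EV_r(X_s)\le C(1+\mathcal E_r),\tag{4}$$
$$\mathbb P\big(\sup_sN(X_s)>R\big)\le \frac CR,\qquad\mathbb P\big(\sup_sV_1(X_s)>R\big)\le \frac{C(1+\mathcal E_1)}R.\tag{5}$$
*The process (3) is a martingale for $u=N^q$ with $1\le q\le2$, and for $u=V_r$ if $\mathcal E_r<\infty$. If H2 also holds, then $J$ is well defined and*
$$\tfrac c2\mathcal E_2-C\le J\le C(1+\mathcal E_2).\tag{6}$$

*Proof.* For $R\ge1$ and $z\ge0$, let $\chi_R(z)=R(1-e^{-z/R})$. This concave function increases to $z$ as $R\to\infty$, and satisfies $0\le\chi_R'\le1$, $z\chi_R'\le\chi_R$ and $z|\chi_R''|\le1$.

By H1, $\sum_kp_k|(n+k-1)^q-n^q|\le Cn^{q-1}$ for $n\ge1$. Concavity then gives
$$[\mathcal L\chi_R(N^2)]\le CN^2\chi_R'(N^2)\le C\chi_R(N^2).$$
Gronwall's lemma and monotone convergence yield the first bound in (4). Dominated convergence extends (3) from $\chi_R(N^q)$ to $N^q$.

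Next let $\varphi_R(x)=\chi_R((1+|x|^2)^{r/2})$ and $u_R=\langle\varphi_R,\cdot\rangle$. Since $|\mathcal L\chi_{R'}(u_R)|\le C_R(1+|a|)$, letting $R'\to\infty$ gives (3) for $u_R$. The properties of $\chi_R$ give $|\mathcal Lu_R|\le C(\varphi_R+|a|^r)$, uniformly in $R$. Gronwall's lemma and the same two convergence theorems now give (4) and (3) for $V_r$.

Doob's inequality applied to (3) proves (5). Finally, H2 and (4) show that the negative parts of the costs are integrable and that
$$c\,\mathcal E_2-C(1+\mathcal E_1)\le J\le C(1+\mathcal E_2).$$
As $\mathcal E_1\le C\mathcal E_2^{1/2}$, (6) follows. ∎

**Remark 3.3.** Every strong control, randomized or not, defines a relaxed control with the same cost. Take for $\alpha_s(x,\cdot)$ the empirical law of the actions $\beta^i_s$ of the particles at $x$ at time $s-$. Itô's formula makes (3) a local martingale.

This local martingale is bounded for $u=\chi_R(N^2)$, so the first bound in (4) holds. Cauchy–Schwarz then gives $\mathcal E_1<\infty$. The rest of the proof of (4) starts from integrands bounded by $C_R(1+|a|)$, so it applies too. By (2), all the processes (3) are then martingales. In particular $v(t,\check\lambda)\ge v^{\mathfrak r}(t,\pi\check\lambda)$, and both values are finite by (6) and the constant control $a_0$.

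### 3.3 Filippov's convexity condition

Write $\mathbf c=(b,\sigma\sigma^\top,(\gamma p_k)_{k\ge0})$.

**H3.** Each set $K(x,\lambda)=\{(\mathbf c(x,\lambda,a),z):a\in A,\ z\ge\psi(x,\lambda,a)\}$ is convex.

The next argument is that of Haussmann and Lepeltier (1990), also used by Ocello.

**Proposition 3.4.** *Under H1–H3, for every natural control of finite cost there is a weak control of no greater cost.*

*Proof.* By continuity and the coercivity of $\psi$, the set $K(x,\lambda)$ is closed in the product topology. It is therefore an intersection of half-spaces, each involving finitely many coordinates. Hence the average $\int(\mathbf c,\psi)(x,X_{s-},a)\,\alpha_s(x,da)$ lies in $K(x,X_{s-})$ wherever it is finite. By (6), this is the case $\mathbb P(d\omega)\,ds\,X_s(dx)$-almost everywhere.

The set of $(x,\lambda,\mathbf c_0,z,a)$ with $\mathbf c(x,\lambda,a)=\mathbf c_0$ and $\psi(x,\lambda,a)\le z$ is closed, with compact sections in $a$. A Borel set with compact sections has a Borel selector on its projection (Kechris, 1995, Theorem 18.18). Composing it with the average gives a predictable $\mathfrak a$ such that, almost everywhere,
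$$\mathbf c(x,X_{s-},\mathfrak a)=\int\mathbf c\,d\alpha_s,\qquad\psi(x,X_{s-},\mathfrak a)\le\int\psi\,d\alpha_s .$$
Put $\mathfrak a=a_0$ where the average is not finite. Since $\mathcal Lu$ is linear in $\mathbf c$, the processes (3) are unchanged. The cost does not increase, and coercivity gives the required integrability of $\mathfrak a$. ∎

## 4 Existence of an optimal control

### 4.1 Equality of the relaxed and strong values

Assume H1 and fix a relaxed control from $\lambda=\pi\check\lambda$ with $\mathcal E_2<\infty$.

**Marginals.** A *marked configuration* is a finite sum $\zeta=\sum_i\delta_{(y_i,a_i)}$ on $\mathbb R^d\times A$. Put $[g](\zeta)=\sum_ig(y_i,\pi\zeta,a_i)$. Let $\mu_s$ be the law of $X_{s\wedge T}$. Give each particle of $X_s$ an independent action, with law $\alpha_s(x,\cdot)$ for a particle at $x$, and let $m_s$ be the law of the result. Then $m_s([g])=\mathbb E[g]_s$.

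**Two kernels.** Fix $\varepsilon\in(0,1]$. The kernel $G$ on $\mathcal N$ displaces the particles by vectors $\varepsilon\eta_i$, where the $\eta_i$ are independent standard Gaussians.

In the *frozen population* started from $\zeta$, particle $i$ starts at $y_i$. It and all its descendants move and branch with the constant coefficients $(b,\sigma,\gamma,p_k)(y_i,\pi\zeta,a_i)$. Let $P_h(\zeta,\cdot)$ be the law of its positions at time $h$.

Let $h=T/n$ and $t_j=jh$. Denote by $\bar m_j$ (for $j<n$) and $\bar\mu_j$ (for $j\le n$) the averages of $m_s$ and $\mu_s$ over $[t_j,t_j+h]$. Set
$$\nu_j=\bar\mu_jG,\qquad\nu_0'=\delta_\lambda G,\qquad\nu_{j+1}'=\bar m_jP_hG .$$
After blurring, one frozen step nearly carries each marginal to the next, in the total variation norm $\|\cdot\|$.

**Lemma 4.1.** *For fixed $\varepsilon$, the error $\mathrm{err}=\sum_{j=0}^n\|\nu_j-\nu_j'\|$ tends to $0$ as $h\to0$.*

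*Proof. Step 1: the forward equation.* View a function $u$ on $\mathcal N$ as a symmetric function on each $(\mathbb R^d)^n$. When it is smooth, put
$$\mathcal Au(\zeta)=\sum_i\Big(b\cdot\nabla_iu+\tfrac12\operatorname{Tr}(\sigma\sigma^\top\nabla_i^2u)+\gamma\sum_kp_k\big(u(\pi\zeta+(k-1)\delta_{y_i})-u(\pi\zeta)\big)\Big),\tag{7}$$
with the coefficients of the $i$th term evaluated at $(y_i,\pi\zeta,a_i)$. For test functions, $\mathcal Au=[\mathcal Lu]$.

If $f$ is Borel and $|f|\le1$, every partial derivative of $Gf$ of order at most three is bounded by $C_\varepsilon$, whatever the number of particles. Thus $f\mapsto\mathcal AGf(\zeta)$ is a signed measure $\Theta(\zeta)$ with
$$\|\Theta(\zeta)\|\le C_\varepsilon[1+|x|+|a|](\zeta).\tag{8}$$
It has a jointly measurable density, built from Gaussian densities and their derivatives, with respect to Lebesgue measure on the components of $\mathcal N$. (The empty configuration has mass one.)

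Let $\theta_s=\int\Theta\,dm_s$ for $s\le T$, and $\theta_s=0$ for $s>T$. By (4) and (8), the density of $\theta$ belongs to $L^1(\mathbb R_+\times\mathcal N)$. Moreover,
$$\mu_sG-\mu_0G=\int_0^s\theta_r\,dr.\tag{9}$$
Indeed, it suffices to test (9) on $f=e^{-\langle\varphi,\cdot\rangle}$. Then $Gf$ is the Laplace functional of $-\log\mathbb Ee^{-\varphi(\cdot+\varepsilon\eta)}$, and (9) follows by taking expectations in (3).

*Step 2: one frozen step.* Define
$$S_h(\zeta)=h^{-1}\big(P_hG(\zeta,\cdot)-G(\pi\zeta,\cdot)\big)-\Theta(\zeta).$$
For $|f|\le1$, Itô's formula gives
$$S_h(\zeta)(f)=\frac1h\int_0^h\mathbb E(\hat{\mathcal A}_r-\hat{\mathcal A}_0)\,dr .$$
Here $\hat{\mathcal A}_r$ is the sum (7) for $u=Gf$, taken over the frozen population at time $r$ with its frozen coefficients. The size of each family has second moment at most $C$. So $S_h$ also satisfies (8), uniformly in $h$.

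Before the first branching, $|\hat{\mathcal A}_r-\hat{\mathcal A}_0|$ is at most $C_{\varepsilon,\zeta}$ times the total displacement of the particles. This uses the derivative bounds and $\sum_kkp_k\le C$. A branching occurs before time $h$ with probability at most $C_\zeta h$. Cauchy–Schwarz therefore gives $\|S_h(\zeta)\|\le C_{\varepsilon,\zeta}\sqrt h$.

*Step 3: summation.* By (9) and the definition of $S_h$,
$$\nu_{j+1}-\nu_j=\int_{t_j}^{t_{j+1}}\frac1h\int_0^h\theta_{s+r}\,dr\,ds,\qquad\nu_{j+1}'-\nu_j=\int_{t_j}^{t_{j+1}}\big(\theta_s+m_s(S_h)\big)\,ds .$$
Consequently
$$\mathrm{err}\le\int_0^h\|\theta_s\|\,ds+\sup_{r\le h}\int_0^T\|\theta_{s+r}-\theta_s\|\,ds+\int_0^Tm_s(\|S_h\|)\,ds .$$
The middle term tends to zero by continuity of translations in $L^1$. The other two do so by dominated convergence. ∎

**Proposition 4.2.** *There are randomized strong controls $\beta^\varepsilon$ from $\check\lambda$ with the following property. Let $m_s^\varepsilon$ be the law of $\sum_i\delta_{(Y^i_s,\beta^{\varepsilon,i}_s)}$ and $\mu^\varepsilon_T$ the law of the terminal positions. Then, as $\varepsilon\to0$,*
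$$ds\,m^\varepsilon_s\to ds\,m_s\ \text{ and }\ \mu_T^\varepsilon\to\mu_T\ \text{ weakly},\qquad\limsup\mathcal E_2(\beta^\varepsilon)\le\mathcal E_2 .$$

*Proof.* Choose $h\le\varepsilon$ so that $\mathrm{err}\le\varepsilon$.

*Step 1: the control.* Let $\Lambda_j$ be the law of $\sum_i\delta_{(y_i+\varepsilon\eta_i,\,y_i,\,a_i)}$, where $\sum_i\delta_{(y_i,a_i)}$ has law $\bar m_j$ and the Gaussians $\eta_i$ are independent of it. The configuration of first coordinates has law $\nu_j$.

We build a labelled *shadow* population, with positions $Z_s=\sum_i\delta_{Z^i_s}$. It starts from $\check\lambda$ blurred by $G$. At each time $t_j<T$, as long as the shadow exists, do the following with fresh auxiliary randomness.

1. *Test.* Keep the shadow with probability $1\wedge(\nu_j/\nu_j')(Z_{t_j})$, where the ratio is that of the densities. Otherwise discard it for good.
2. *Draw.* Sample from $\Lambda_j$ conditioned on the first coordinates forming $Z_{t_j}$. These points are almost surely distinct, so each shadow particle receives a pair $(y^i,a^i)$. Define $\eta^i$ by $Z^i_{t_j}=y^i+\varepsilon\eta^i$.
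3. *Move.* Until $t_{j+1}$, run the frozen population from $\sum_i\delta_{(y^i,a^i)}$, with the shadow's labels, the noises $W^i,Q^i$ and the intervals $I_k$. Let $Z^i_s$ be the position of particle $i$ plus $\varepsilon\eta^i$. A newborn inherits its parent's pair $(y^i,a^i)$ and receives a fresh Gaussian $\eta$.

Consider laws restricted to the event that the shadow still exists. Suppose that the law of $Z_{t_j}$ before the test is at most $\nu_j'$, as it is for $j=0$. The test removes mass at most $\|\nu_j-\nu_j'\|$ and leaves a law at most $\nu_j$. The draw then has law at most $\Lambda_j$. The move sends $\Lambda_j$ to $\nu_{j+1}'$, because under $\Lambda_j$ the Gaussians are independent of the frozen population. By induction,
$$\mathbb P(\text{the shadow is discarded})\le\varepsilon,\qquad\text{the draw at }t_j\text{ has law at most }\Lambda_j.\tag{10}$$

Write $y^i_s,a^i_s,\eta^i_s$ for the current values, and $\zeta_s$ for the marked configuration $\sum_i\delta_{(y^i,a^i)}$ drawn at the last grid time. Set $\beta^{\varepsilon,i}_s=a^i_{s-}$ if $i$ is a shadow particle at time $s-$, and $\beta^{\varepsilon,i}_s=a_0$ otherwise. Within one step, a family has mean size at most $e^{Ch}$. So (10) gives
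$$\mathbb E\int_0^T\sum_{i\text{ in the shadow}}|a^i_s|^2ds\le e^{Ch}\mathcal E_2.\tag{11}$$
Hence $\beta^\varepsilon$ is a randomized strong control. Let $X^\varepsilon_s=\sum_i\delta_{Y^i_s}$ be the population it controls.

*Step 2: positions stay close.* Let $\tau$ be the first time at which the shadow is discarded or the two populations have different label sets, with $\inf\emptyset=\infty$. Put $\tau_R=\tau\wedge\inf\{s:N(X^\varepsilon_s)>R\}$. For $s<\tau_R$ define
$$D_s=\sum_i|Y^i_s-Z^i_s|^2,\qquad\rho_s=\varepsilon^2+\mathbf d(Z_s,\pi\zeta_s)^2+\sum_i\big(|Z^i_s-y^i_s|^2+\varepsilon^2|\eta^i_s|^2\big),$$
and set $D_s=\rho_s=0$ for $s\ge\tau_R$.

Consider one move from a fixed $\zeta$ with independent Gaussians, and set $\rho$ to zero once the size exceeds $R$. Let $\varrho(\zeta)$ be the supremum of $\mathbb E\rho_r$ over this move. Given the genealogy, the positions are Gaussian, so (1) yields
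$$\varrho(\zeta)\le C_R\big(1+[\,|x|^2+|a|^2](\zeta)\big).$$
For the same reason $\rho_r$ is bounded in $L^2$ for fixed $\zeta$. It also tends to zero in probability as $\varepsilon\to0$, uniformly in $r\le h$. Thus $\varrho(\zeta)\to0$. By (10), (4) and dominated convergence,
$$\mathbb E\int_0^T\rho_s\,ds\le\int_0^Tm_s(\varrho)\,ds\to0.\tag{12}$$

Before $\tau_R$, the two particles labelled $i$ use the same noises. Their coefficients are evaluated at
$$w^i_s=(Y^i_s,X^\varepsilon_s,a^i_s)\quad\text{and}\quad\hat w^i_s=(y^i_s,\pi\zeta_s,a^i_s).$$
The actions agree, and (1) gives
$$|Y^i_s-y^i_s|^2+\mathbf d(X^\varepsilon_s,\pi\zeta_s)^2\le C_R(D_s+\rho_s).\tag{13}$$
By Itô's formula and H1, the drift of $D$ between jumps is at most $C_R(D+\rho)$. A draw does not change $D$. Branchings before $\tau_R$ occur at rate at most $C_R$ and produce at most $R$ children. Each child of $i$ contributes $|Y^i-Z^i+\varepsilon\eta^i-\varepsilon\eta|^2$ with $\eta$ fresh, and this has conditional mean at most $C(D+\rho)$. At $\tau_R$ the process $D$ can only drop. Since $\mathbb ED_0\le C\varepsilon^2$, localization and Gronwall's lemma give
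$$\sup_{s\le T}\mathbb ED_s\le C_R\Big(\varepsilon^2+\mathbb E\int_0^T\rho_s\,ds\Big)\to0.\tag{14}$$

*Step 3: genealogies agree.* For two parameter triples $w,w'$, let $\Delta(w,w')\le C$ be the Lebesgue measure of $\bigcup_k\big(I_k(w)\triangle I_k(w')\big)$. The rate $\gamma$ and the endpoints of the $I_k$ are continuous. Hence $\Delta(w',w)\to0$ as $w'\to w$. Because $\Delta$ is a pseudometric, this convergence is uniform for $w$ in a compact set.

By compensation of the $Q^i$, the probability that the label sets separate at time $\tau_R\le T$ is at most
$$\mathbb E\int_0^{T\wedge\tau_R}\sum_i\Delta(w^i_s,\hat w^i_s)\,ds .$$
By (10), the time-integrated law of $\zeta_s$ is dominated by the fixed finite measure $\int_0^Tm_s\,ds$, which is tight. So (12)–(14) show that this expectation tends to zero. Together with (10) and (5), this gives
$$\limsup_{\varepsilon\to0}\mathbb P(\tau_R\le T)\le C/R.\tag{15}$$
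In particular $\mathbb P(\tau\le T)\to0$.

*Step 4: convergence.* The event that $s<\tau_R$ and a branching has occurred since the last grid time has probability at most $C_Rh$. By (12)–(15), the distance between $\sum_i\delta_{(Y^i_s,\beta^{\varepsilon,i}_s)}$ and $\zeta_s$ therefore tends to zero in $ds\otimes\mathbb P$-measure. By (10), the image of $ds\otimes\mathbb P$ under $(s,\zeta_s)$ is within $T\varepsilon$ of $ds\,\bar m_{\lfloor s/h\rfloor}$, which converges weakly to $ds\,m_s$. This proves the first limit.

Likewise $\mathbf d(X^\varepsilon_T,Z_T)\to0$ in probability. The law of $Z_T$ is within $2\varepsilon$ of $\nu_n=\mu_TG$, which converges weakly to $\mu_T$. Finally, (11), (4) and Cauchy–Schwarz give
$$\mathcal E_2(\beta^\varepsilon)\le e^{Ch}\mathcal E_2+C\,\mathbb P(\tau\le T)^{1/2}.\qquad∎$$

To pass to the limit in the unbounded costs we need one more assumption. Proposition 5.3 shows that it cannot be omitted.

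**H4.** Either $\gamma\sum_kk^2p_k$ is continuous, or $\Psi\le C(1+V_2+N^q)$ for some $q\in[1,2)$.

The first alternative holds, for instance, if the offspring law is fixed or has a uniformly bounded moment of some order greater than two.

**Theorem 4.3.** *Under H1, H2 and H4, $v(t,\check\lambda)=v^{\mathfrak r}(t,\pi\check\lambda)$ for every $(t,\check\lambda)$.*

*Proof.* By Remark 3.3, it suffices to show $v\le J$ for a relaxed control of finite cost $J$. By (6), Proposition 4.2 applies to it.

Take $q=2$ in the first case of H4. Put $\Gamma=1+N^q+V_2$ and $e(\zeta)=\sum_i|a_i|^2$. The function $\mathcal A\Gamma$ is continuous. Indeed, the series of order less than two in $k$ converge locally uniformly by H1, and H4 covers the term of order two when $q=2$. Fix $C$ such that
$$\Psi\le C\Gamma,\qquad[\psi]\le C(\Gamma+e),\qquad\mathcal A\Gamma\le C(\Gamma+e).$$
Let $\kappa(s)=C\exp((C+1)(T-s))$ and $C'=C(1+\kappa(0))$. The functions
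$$\ell_s=[\psi]+\kappa(s)\mathcal A\Gamma+\kappa'(s)\Gamma-C'e\qquad\text{and}\qquad\Psi-\kappa(T)\Gamma$$
are continuous and nonpositive. By Lemma 3.2, applied to $\kappa(s)\Gamma(X_s)$,
$$J=\kappa(0)\Gamma(\lambda)+\int_0^Tm_s(\ell_s)\,ds+\mu_T\big(\Psi-\kappa(T)\Gamma\big)+C'\mathcal E_2 .$$
The same identity holds for $\beta^\varepsilon$. Proposition 4.2 and the Portmanteau theorem give $\limsup J(\beta^\varepsilon)\le J$.

Conditionally on its auxiliary randomness, $\beta^\varepsilon$ is almost surely a strong control. Its cost is thus an average of costs of strong controls, so $J(\beta^\varepsilon)\ge v$. ∎

### 4.2 Optimal relaxed and weak controls

**Theorem 4.4.** *Fix $(t,\check\lambda)$ and let $\lambda=\pi\check\lambda$. Under H1–H2, a natural control attains $v^{\mathfrak r}(t,\lambda)$. Under H1–H3, a weak control attains it. Under H1–H4, the cost of this weak control equals*
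$$v^{\mathfrak w}(t,\lambda)=v^{\mathfrak r}(t,\lambda)=v(t,\check\lambda).$$

*Proof.* By Proposition 3.4 and Theorem 4.3, only the first assertion needs proof. Take a minimizing sequence $(X^n,\alpha^n)$. By (6), $\mathcal E_2$ is bounded along it, so (4) and (5) hold uniformly. Keep the paths constant after $T$, and let $\mathbb D$ be the Skorokhod space of $\mathcal N$-valued paths on $\mathbb R_+$.

*Step 1: the paths.* Let $u$ be a Laplace functional, so that $u^2$ is one too. Let $\tau\le\tau'\le(\tau+h)\wedge T$ be stopping times. Apply (3) to $u^2$ and $u$ in the identity $(y-x)^2=y^2-x^2-2x(y-x)$. With (2), (4) and Cauchy–Schwarz, this gives
$$\mathbb E|u(X^n_{\tau'})-u(X^n_\tau)|^2\le C_u\,\mathbb E\int_\tau^{\tau'}[1+|x|+|a|]_s\,ds\le C_u\Big(\mathbb E\int_\tau^{\tau'}N(X^n_s)\,ds\Big)^{1/2}\le C_uh^{1/4}.\tag{16}$$

By (5), the paths stay in a compact set with probability arbitrarily close to one. The Laplace functionals are continuous and separate points. So, by compactness, (16) implies that $\mathbf d(X^n_\tau,X^n_{\tau'})\to0$ in probability as $h\to0$, uniformly in $n,\tau,\tau'$. These two properties imply tightness in $\mathbb D$, by Aldous's criterion (Kallenberg, 2002, Theorems 16.10–16.11).

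Along a subsequence, the laws of $X^n$ converge to a law $\mathbf P$ starting from $\lambda$. By (16) at deterministic times, $\mathbf P$ has no fixed time of discontinuity.

*Step 2: the actions.* Define finite measures on $\mathbb D\times[0,T]\times\mathbb R^d\times A$ by
$$M^n(g)=\mathbb E\int_0^T\!\!\iint g(X^n,s,x,a)\,\alpha^n_s(x,da)X^n_s(dx)\,ds .$$
The integrals $M^n(1+|x|^2+|a|^2)$ are bounded. By (4), $M^n(\omega\notin\mathsf K)\le C\,\mathbb P(X^n\notin\mathsf K)^{1/2}$ for compact $\mathsf K\subset\mathbb D$. Hence a further subsequence converges weakly to a measure $M$, and $M(1+|x|^2+|a|^2)<\infty$.

For bounded continuous $g$, the functional $\omega\mapsto\int_0^T\langle g(\omega,s,\cdot),\omega_s\rangle\,ds$ is continuous on $\mathbb D$ and bounded in $L^2$ along the sequence. So the $(\omega,s,x)$-marginal of $M$ is $\mathbf P(d\omega)\,ds\,\omega_s(dx)$. In particular, $M$-almost everywhere, the map $(\omega,s)\mapsto\omega_s$ is continuous and $\omega_s=\omega_{s-}$.

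*Step 3: the limit.* Let $r<r'\le T$, let $u$ be a test function, and let $H$ be a bounded continuous function of finitely many values of $\omega$ up to time $r$. The bound (2) provides uniform integrability, so the martingale property passes to the limit:
$$\mathbb E^{\mathbf P}\big[H\,(u(\omega_{r'})-u(\omega_r))\big]=\int H\,\mathbf 1_{\{r<s\le r'\}}\,\mathcal Lu(x,\omega_{s-},a)\,dM.\tag{17}$$
The negative parts of the costs are also uniformly integrable, by H2 and the inequality $V_1\le(N^2+V_2)^{3/4}$. Therefore
$$\int\psi(x,\omega_{s-},a)\,dM+\mathbb E^{\mathbf P}\Psi(\omega_T)\le v^{\mathfrak r}.\tag{18}$$

Let $\alpha$ be the conditional law of $a$ under $M$ given $\mathscr P\otimes\mathcal B(\mathbb R^d)$, where $\mathscr P$ is the predictable $\sigma$-field of the canonical filtration. The integrands in (17) and (18) are predictable in $(\omega,s)$. We may therefore replace $M$ there by
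$$\mathbf P(d\omega)\,ds\,\omega_s(dx)\,\alpha_s(x,da).$$
Then (17) says that $(\mathbf P,\alpha)$ is a natural control, and (18) says that it is optimal. ∎

## 5 Counterexamples

Both examples have $d'=1$ and start at time $0$ from one particle, labelled $\varnothing$, at the origin. We set $\operatorname{sgn}0=1$. The following form of Tanaka's argument allows the control to use the noises of all the other labels.

**Lemma 5.1.** *Let $\beta$ be $\mathbb G$-predictable with values in $\{-1,1\}$, and let $B=\int_0^\cdot\beta\,dW^\varnothing$. Almost surely, $\int_0^s(|B_r|-\beta_rB_r)\,dr>0$ for every $s\in(0,T]$.*

*Proof.* The integral is nondecreasing, so it suffices to treat a fixed $s$. Let $\Xi$ be the collection of all the noises other than $W^\varnothing$. Adding $\Xi$ to the filtration at time zero leaves $W^\varnothing$ a Brownian motion. By Lévy's theorem, $B$ is then a Brownian motion independent of $\Xi$.

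Restrict $B$ and $W^\varnothing$ to $[0,s]$ and write $B=\Phi(W^\varnothing,\Xi)$ with $\Phi$ measurable. By Tanaka's formula, $\widetilde W=\int\operatorname{sgn}(B)\,dB$ is a function of $|B|$. On the event that the integral in the statement vanishes, $\beta=\operatorname{sgn}B$ almost everywhere on $[0,s]$. On this event $\widetilde W=W^\varnothing$, so $B$ equals $\Phi(\widetilde W,\Xi)$, a function of $(|B|,\Xi)$.

Given $(|B|,\Xi)$, however, the infinitely many excursions of $B$ have independent fair signs (Revuz and Yor, 1999, Chapter XII). The conditional law of $B$ thus has no atoms, and the event is null. ∎

**Proposition 5.2.** *There is a model satisfying H1–H4 with no optimal strong control.*

*Proof.* Take $d=1$, $A=\{-1,1\}$ and
$$b=0,\qquad\sigma=a,\qquad\gamma=0,\qquad p_1=1,\qquad\psi=|x|-ax,\qquad\Psi=0 .$$
Assumptions H1, H2 and H4 hold, coercivity because $A$ is bounded and $\psi\ge0$. Since $\mathbf c$ is constant, $K(x,\lambda)=\{\mathbf c\}\times[0,\infty)$, so H3 holds.

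The strong control $\beta_s=\operatorname{sgn}Y_{jh}$ on $(jh,(j+1)h]$ has running cost at most $2|Y_s-Y_{jh}|$. Its total cost is at most $2T\sqrt h$, so $v=0$. By Lemma 5.1, every strong control has positive cost. ∎

**Proposition 5.3.** *There is a model satisfying H1–H3 with $v^{\mathfrak r}\le v^{\mathfrak w}\le1$ and $v=1+T$.*

*Proof.* Take $d=2$, $A=\{-1,1\}\times[0,1]$, $\gamma=1$, $\psi=0$, $\Psi=N^2$ and
$$\sigma=(a_1,0)^\top,\qquad b=\big(0,\ \max\{|x_1|-a_1x_1,\ 2a_2|x_1|\}\big).$$
For $k\ge2$, let $r_k=|x_2|(1+|x_2|)^{1-k}$, so that $\sum_{k\ge2}r_k=\mathbf 1_{\{x_2\ne0\}}$. Define
$$p_0=\sum_{k\ge2}\frac{r_k}k,\qquad p_1=1-\sum_{k\ge2}\frac{r_k}{k-1},\qquad p_k=\frac{r_k}{k(k-1)}\quad(k\ge2).$$
Both series converge uniformly, so every $p_k$ is continuous. This offspring law has mean $1$ and variance $\mathbf 1_{\{x_2\ne0\}}$. Hence H1 and H2 hold, and
$$\mathcal LN=0,\qquad\mathcal LN^2=\mathbf 1_{\{x_2\ne0\}}.$$
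The only coordinate of $\mathbf c$ that depends on $a$ is $b_2$. Its range is the interval $[0,2|x_1|]$, so H3 holds.

For a Brownian motion $B$, the law of $X_s=\delta_{(B_s,0)}$ together with $\mathfrak a(x)=(\operatorname{sgn}x_1,0)$ is a weak control of cost $1$.

Under any strong control, Lemma 5.1 shows that the second coordinate of the initial particle becomes positive immediately. Since $b_2\ge0$, it stays positive for this particle and all its descendants. Lemma 3.2 then gives
$$J=1+\int_0^T\mathbb EN(X_s)\,ds=1+T.\qquad∎$$

## 6 Conclusion

Propositions 5.2 and 5.3 disprove Theorems 4.5 and 4.1 of Ocello (2023), respectively. They apply to all strong controls, including the symmetric ones considered there. Under that paper's assumptions, with the continuity its proofs use, the existence theorem holds once "strong" is replaced by "weak" and the value is the relaxed one. Adding H4 restores the equality of all three values. The shadow population of Proposition 4.2 then turns the marginals of an optimal weak control into nearly optimal strong controls.
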